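# A SHORT CONVERGENCE PROOF FOR BLACK-BOX ATTACKS WITH GREEDY REGION SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Region-wise black-box attacks perturb a few groups of pixels using only queries to a classifier. The algorithm FTAS$\ell_{0+\infty}^{\mathcal G}$ chooses these groups greedily from an overlapping collection, and its main theorem gives geometric convergence up to three error terms. The known analysis splits the greedy selection into two stages, treating one by submodular approximation and the other by averaging. We replace both stages by one telescoping sum. The theorem then follows from a single short lemma, with the same rate and error terms and with no condition on the size of the random iterates. We assume smoothness and boundedness at the queried points, as the original proof implicitly does. An example shows that the statement is false without some assumption there.

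## 1 INTRODUCTION

Small changes to an image can alter the prediction of a neural network, even when the attacker sees only its outputs. Some black-box attacks modify the whole image (Ilyas et al., 2018), while others modify a few pixels or a patch (Croce et al., 2022). The paper *Query Efficient Black-Box Adversarial Attack with Automatic Region Selection*, which we call the source paper, lets the optimizer choose the regions. Its algorithm takes an estimated gradient step, keeps $k$ groups greedily, and clips the result. Its main result, Theorem 2, bounds the expected distance to an optimal perturbation supported on $k^*$ groups.

The difficulty is that greedy selection is not an exact projection when groups overlap. The source paper handles this by the method of Jain et al. (2016). It proves a submodular approximation guarantee for the first $\hat k$ selections, averages the gains of the other $k-\hat k$, and joins the two estimates. The resulting error depends on the size of the random iterates, which must be controlled separately.

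We treat all selections alike. Let $R$ be the union of the optimal groups, $S$ the union of the selected groups, and $w$ the weight used by the greedy rule. Dividing each gain by the weight still uncovered in $R$ and summing gives

$$\frac{k}{k^*}\le \log\frac{w(R)}{w(R\setminus S)}+\frac{w(S\setminus R)}{w(R\setminus S)}$$

whenever $w(R\setminus S)>0$. This is the only combinatorial fact we need. No approximation guarantee is used, and $\hat k$ enters only by subtracting $\hat k/k^*$ from both sides. The complete proof is in Appendix B.1–B.3.

## 2 ADVERSARIAL ATTACK WITH GROUP CONSTRAINTS

Fix an image $x_0\in[0,1]^d$ and a label, and let $f(\delta)$ be the attack loss at $x_0+\delta$. We write $\|\cdot\|$ for the Euclidean norm and $v_A$ for the vector $v$ with its coordinates outside $A$ set to zero.

**Definition 1.** *Let $\mathcal G=\{G_1,\dots,G_M\}$ be a cover of $[d]$ by possibly overlapping groups. Then $\|\delta\|_0^{\mathcal G}$ is the least number of groups whose union contains the support of $\delta$.*

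Given $1\le k\le M$ and $\varepsilon>0$, the attack problem is

$$\min_\delta f(\delta)\quad\text{s.t.}\quad \|\delta\|_0^{\mathcal G}\le k,\quad l\le\delta\le u, \tag{1}$$

where $l=\max(-\varepsilon,-x_0)\le0$ and $u=\min(\varepsilon,1-x_0)\ge0$. Let $\Pi$ denote coordinatewise clipping to the box $[l,u]$.

## 3 METHOD UNDER ANALYSIS

This section recalls the algorithm of the source paper.

### 3.1 GRADIENT ESTIMATION

At iteration $t$, draw fresh independent $\tau_1,\dots,\tau_n\sim\mathcal N(0,I)$ and set

$$g_t=\frac1n\sum_{i=1}^n X(\delta_t,\tau_i),\qquad X(\delta,\tau)=\frac{f(\delta+\sigma\tau)-f(\delta-\sigma\tau)}{2\sigma}\,\tau .$$

Here $n$ counts pairs of queries, as in the source paper's convergence proof. For the normalization in its Section 3.1, replace $n$ by $n/2$ throughout.

### 3.2 GREEDY SELECTION

Given $z\in\mathbb R^d$, put $p=\Pi(z)$ and define

$$w_j=2p_jz_j-p_j^2,\qquad w(A)=\sum_{j\in A}w_j .$$

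Thus $w_j$ is the source paper's $-\mathbf{DIS}_j$. Start with $S_0=\varnothing$. For $i=1,\dots,k$, choose an unselected group $G$ maximizing $w(G\setminus S_{i-1})$ and set $S_i=S_{i-1}\cup G$. Ties are broken by any fixed rule. Write $S(z)=S_k$.

### 3.3 ALGORITHM

Starting from a feasible, possibly random $\delta_0$, iterate

$$z_t=\delta_t-\eta g_t,\qquad \delta_{t+1}=\Pi(z_t)_{S(z_t)}. \tag{2}$$

Every iterate is feasible. As in the source paper, the analysis concerns this sequence without the early stop at a successful attack.

## 4 THEORETICAL PERFORMANCE BOUNDS

We abbreviate $\alpha=\alpha_{k+k^*}>0$ and $L=L_{k+k^*}$.

**Assumption 1** (RSC/RSS). *The function $f$ is twice continuously differentiable, and $\alpha I\preceq\nabla^2f(\delta)\preceq LI$ whenever $\delta\in[l,u]$ and $\|\delta\|_0^{\mathcal G}\le k+k^*$.*

**Assumption 2.** *On the query domain $\mathbb R^d$, we have $|f|\le B$ and $\nabla f$ is $L$-Lipschitz.*

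The source paper prints its smoothness bound only at sparse points and its bound $B$ only on the box. Its Lemma 3, however, applies both at Gaussian queries, which range over $\mathbb R^d$. Assumption 2 records this use. Appendix C shows that the theorem is false under the printed assumptions alone. It also shows that, given smoothness, assuming $|f|\le B$ only on the box costs just absolute constants.

Assumption 1 is weaker than the printed version because it concerns only the box. This keeps the two assumptions compatible. For example, $f(v)=-\sum_j\cos(v_j-\delta^*_j)$ satisfies both.

**Theorem 1** (Theorem 2 of the source paper). *Let $\delta^*$ solve (1) and let $k^*=\|\delta^*\|_0^{\mathcal G}$. Suppose Assumptions 1 and 2 hold and $\eta=1/L$. Let $\xi>0$ and $0\le\hat k<k$ satisfy*

$$e^{-\hat k/k^*}\|\delta^*\|^2\le\xi. \tag{3}$$

*Let $\gamma$ be the maximum of $\|\nabla f(\delta^*)_U\|$ over unions $U$ of at most $k+k^*$ groups, and put*

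$$\beta=\sqrt{\frac{k^*}{k-\hat k}},\qquad \rho=(1+\beta)\Big(1-\frac\alpha L\Big),$$

$$a=\frac{1+\beta}{L}\Big(\sqrt d\,L\sigma+\frac{\sqrt d\,B}{\sqrt n\,\sigma}\Big),\qquad b=\frac{1+\beta}{L}\,\gamma,\qquad c=\beta\sqrt\xi .$$

*Then, for every $t$,*

$$\mathbb E\|\delta_{t+1}-\delta^*\|\le\rho\,\mathbb E\|\delta_t-\delta^*\|+a+b+c. \tag{4}$$

*Consequently, in the convergent regime $\rho<1$,*

$$\mathbb E\|\delta_T-\delta^*\|\le\rho^T\,\mathbb E\|\delta_0-\delta^*\|+\frac{a+b+c}{1-\rho}. \tag{5}$$

Write $\log_+=\max(\log,0)$. For $\xi\le1$, condition (3) holds with

$$\hat k=2k^*\log_+(\|\delta^*\|/\xi), \tag{6}$$

which is the order $O(k^*\log(\|\delta^*\|/\xi))$ asserted in the source paper. If $k^*=0$, condition (3) is omitted.

**Remark 1.** *The consequences stated after the original theorem also follow (Appendix B.4).*

*(i) For non-overlapping groups, condition (3) is unnecessary and one may take $c=0$.*

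*(ii) Let $\kappa=L/\alpha$, take $\hat k$ from (6), and let $k\ge\hat k+4\kappa^2k^*$. For suitable $\sigma$ and $n$, and all $T\ge2\kappa\log_+(\mathbb E\|\delta_0-\delta^*\|/\xi)$,*

$$\mathbb E\|\delta_T-\delta^*\|\le3\xi+\min\{2\kappa,\kappa^2\}\,b .$$

## 5 CONCLUSION

Convergence of greedy region selection follows from one telescoping sum and the usual estimates for a noisy gradient step. The argument covers arbitrary overlaps and the box constraint together. It keeps the original constants and makes the choice of $\hat k$ explicit and deterministic.

## REFERENCES

*Query Efficient Black-Box Adversarial Attack with Automatic Region Selection.* Manuscript (the source paper).

A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 2022.

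J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120, 2026.

V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 1979.

F. Croce, M. Andriushchenko, N. D. Singh, N. Flammarion, and M. Hein. Sparse-RS: A versatile framework for query-efficient sparse black-box adversarial attacks. *AAAI*, 2022.

W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, and B. Gu. Zeroth-order hard-thresholding: Gradient error vs. expansivity. arXiv:2210.05279, 2022.

W. de Vazelhes, X.-T. Yuan, and B. Gu. Optimization over sparse support-preserving sets: Two-step projection with global optimality guarantees. *ICML*, 2025. arXiv:2506.08558.

A. Ilyas, L. Engstrom, A. Athalye, and J. Lin. Black-box adversarial attacks with limited queries and information. *ICML*, 2018.

P. Jain, N. Rao, and I. Dhillon. Structured sparse regression via greedy hard-thresholding. arXiv:1602.06042, 2016.

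D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 1974.

L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 1975.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

J. Shen and P. Li. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 2018. arXiv:1605.01656.

# APPENDIX

**Part A** compares the proof with earlier work. **Part B** proves Theorem 1 and Remark 1. **Part C** examines the printed hypotheses and is not used in the proof.

## A RELATED WORK

The closest work is Jain et al. (2016), whose analysis of greedy hard thresholding with overlapping groups is the simplest earlier one we know. It rests on a submodular approximation bound of the type proved by Nemhauser et al. (1978). The source paper adapts that analysis to clipping and estimated gradients. From these two papers we keep the overall plan: restrict to the selected and optimal supports, separate the missed coordinates by the triangle inequality, and contract by strong convexity.

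Short arguments are also known for ordinary sparsity, where thresholding is an exact projection. The triangle inequality gives an expansion factor of $2$ (see Chen & Maleki, 2026, Lemma A.1), and Shen & Li (2018) find the sharp factor. Zeroth-order versions are studied by de Vazelhes et al. (2022; 2025), the latter with additional convex constraints. These results do not cover greedy selection of overlapping groups.

Bounding a sum of relative decreases by a logarithm is a classical idea from greedy set cover (Johnson, 1974; Lovász, 1975; Chvátal, 1979). Our contribution is to apply it to the optimal support while keeping the weight collected outside that support in the same sum. The resulting Lemma 1 replaces the source paper's Lemmas 1 and 2 and the projection part of its Lemma 5. Its error term involves $\|\delta^*\|$, so no bound on the iterates is needed. The gradient estimate is the standard Gaussian smoothing calculation (Nesterov & Spokoiny, 2017; Berahas et al., 2022), which the source paper also uses. We include its proof.

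## B PROOF OF CONVERGENCE

### B.1 NOTATIONS AND DEFINITIONS

Fix $k^*$ groups whose union $R$ contains the support of $\delta^*$. Put $\theta=e^{-\hat k/(2k^*)}\le1$, so that (3) reads $\theta\|\delta^*\|\le\sqrt\xi$. If $k^*=0$, take $R=\varnothing$ and $\theta=1$.

The box contains $0$, so $p_j=\Pi(z)_j$ lies between $0$ and $z_j$. Since $w_j=p_j^2+2p_j(z_j-p_j)=z_j^2-(z_j-p_j)^2$, we have

$$p_j^2\le w_j\le z_j^2. \tag{7}$$

### B.2 LEMMA

**Lemma 1.** *For every $z\in\mathbb R^d$, with $S=S(z)$,*

$$\|\Pi(z)_S-\delta^*\|\le(1+\beta)\,\|(z-\delta^*)_{S\cup R}\|+\beta\theta\|\delta^*\| .$$

*Proof.* Let $r_i=w(R\setminus S_i)$ and $r=r_k$. We first show that

$$r\le\beta^2\big(\theta^2w(R)+w(S\setminus R)\big). \tag{8}$$

We may assume $r>0$. Step $i$ gains weight $r_{i-1}-r_i$ inside $R$ and some weight $o_i\ge0$ outside $R$. Before this step, one of the $k^*$ groups forming $R$ has uncovered weight at least $r_{i-1}/k^*$. The greedy choice gains at least as much, so

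$$\frac{r_{i-1}}{k^*}\le r_{i-1}-r_i+o_i .$$

Divide by $r_{i-1}\ge r$, use $1-s\le\log(1/s)$, and sum:

$$\frac{k}{k^*}\le\sum_{i=1}^k\Big(\log\frac{r_{i-1}}{r_i}+\frac{o_i}{r}\Big)=\log\frac{w(R)}{r}+\frac{w(S\setminus R)}{r}.$$

Subtracting $\hat k/k^*=-\log\theta^2$ and using $\log s\le s$ gives

$$\frac1{\beta^2}\le\log\frac{\theta^2w(R)}{r}+\frac{w(S\setminus R)}{r}\le\frac{\theta^2w(R)+w(S\setminus R)}{r},$$

which is (8).

Now put $h=z-\delta^*$. By (7), (8), and the fact that $\delta^*$ vanishes outside $R$,

$$\|p_{R\setminus S}\|\le\beta\,\|\theta z_R+z_{S\setminus R}\|=\beta\,\|\theta h_R+h_{S\setminus R}+\theta\delta^*\|\le\beta\|h_{S\cup R}\|+\beta\theta\|\delta^*\|. \tag{9}$$

Finally,

$$p_S-\delta^*=(p-\delta^*)_{S\cup R}-p_{R\setminus S}.$$

Since $\delta^*$ lies in the box, $|p_j-\delta^*_j|\le|h_j|$ for every $j$. The first term therefore has norm at most $\|h_{S\cup R}\|$, and (9) bounds the second. $\square$

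### B.3 PROOF OF THEOREM 1

Condition on $\delta_t$ and write $X=X(\delta_t,\tau)$. Gaussian integration by parts gives $\mathbb EX=\mathbb E\nabla f(\delta_t+\sigma\tau)$. Also $\|X\|\le B\|\tau\|/\sigma$ and $\mathbb E\|\tau\|^2=d$. Bounding the bias and the standard deviation separately gives

$$\mathbb E\|g_t-\nabla f(\delta_t)\|\le L\sigma\,\mathbb E\|\tau\|+\sqrt{\frac{\mathbb E\|X\|^2}{n}}\le\sqrt d\,L\sigma+\frac{\sqrt d\,B}{\sqrt n\,\sigma}. \tag{10}$$

The segment from $\delta^*$ to $\delta_t$ lies in the box and is supported on at most $k+k^*$ groups. The average $A$ of the Hessian along it thus satisfies $\alpha I\preceq A\preceq LI$, and $\nabla f(\delta_t)-\nabla f(\delta^*)=A(\delta_t-\delta^*)$. Hence

$$z_t-\delta^*=\Big(I-\frac AL\Big)(\delta_t-\delta^*)-\frac{g_t-\nabla f(\delta_t)}{L}-\frac{\nabla f(\delta^*)}{L}.$$

For every outcome, $S(z_t)\cup R$ is a union of at most $k+k^*$ groups. Lemma 1 and (3) therefore give

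$$\|\delta_{t+1}-\delta^*\|\le(1+\beta)\Big[\Big(1-\frac\alpha L\Big)\|\delta_t-\delta^*\|+\frac{\|g_t-\nabla f(\delta_t)\|}{L}+\frac\gamma L\Big]+c. \tag{11}$$

Taking expectations and applying (10) proves (4). Summing the geometric series proves (5). $\square$

### B.4 PROOF OF REMARK 1

(i) We use the usual counting argument for hard thresholding, as in Shen & Li (2018). If all groups of $R$ are selected, then $r=0$. Otherwise, suppose $m\ge1$ of them are missed. Then $k-k^*+m$ selected groups lie outside $R$, and each has weight at least $r/m$. Since $m\le k^*\le k$,

$$r\le\frac{m}{k-k^*+m}\,w(S\setminus R)\le\frac{k^*}{k}\,w(S\setminus R)\le\beta^2w(S\setminus R).$$

This is (8) with $\theta$ replaced by $0$. The rest of the proof gives $c=0$.

(ii) The choice (6) allows us to apply Theorem 1 with $\xi^2$ in place of $\xi$, so $c=\beta\xi$. Since $\beta\le1/(2\kappa)$,

$$1-\rho\ge\frac1{2\kappa}+\frac1{2\kappa^2},\qquad\text{and so}\qquad\frac1{1-\rho}\le\min\{2\kappa,\kappa^2\}.$$

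Choose $\sigma$ small and then $n$ large so that $a\le\xi/(2\kappa)$. In (5), the initial error, $a$, and $c$ then each contribute at most $\xi$. $\square$

## C SUPPLEMENTARY

### C.1 THE CONDITION ON THE ITERATES

The source paper motivates its choice of $\hat k$ by the parenthetical requirement $e^{-\hat k/k^*}\|z_t\|\le\xi$ for all $t$. Its weights are quadratic, so the argument calls for the squared norm. For $\xi\le1$, the squared requirement follows from the printed one by doubling $\hat k$.

Theorem 1 needs neither requirement. It also remains true if (3) is replaced by $e^{-\hat k/k^*}\|z_t\|^2\le\xi$ for all $t$. To see this, use $\|\theta z_R+z_{S\setminus R}\|\le\|h_{S\cup R}\|+\theta\|z\|$ in (9).

### C.2 THE PRINTED ASSUMPTIONS DO NOT SUFFICE

Fix any $0<\xi\le1$ and $\hat k\ge0$, and take an integer $k\ge\hat k+16$. Use singleton groups in dimension $d=k+2$, the box $[-\frac12,\frac12]^d$, and $\sigma=1/(10\sqrt d)$. Let $\delta^*=(\frac12,0,\dots,0)$ and

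$$f(v)=\tfrac12\|v-\delta^*\|^2+\mu\,v_1^5\prod_{j=2}^dv_j^4 .$$

The monomial and its first two derivatives vanish at every $(k+1)$-sparse point. Thus $\delta^*$ solves (1), $k^*=1$, and the printed assumptions hold with $\alpha=L=1$ and a bound $B$ on the box that is independent of $n$. Here $\rho=b=0$ and $\beta\le\frac14$. For $T=1$, the right side of (5) has limit at most $\frac38$ as $n\to\infty$.

Start at $\delta_0=\delta^*$. The first coordinate of $\mathbb EX(\delta^*,\tau)$ equals

$$5\mu\,(3\sigma^4)^{d-1}\,\mathbb E\big(\tfrac12+\sigma Z\big)^4,\qquad Z\sim\mathcal N(0,1).$$

Choose $\mu$ to make this $1$. By the law of large numbers, the first coordinate of $z_0$ tends to $-\frac12$ in probability. With probability tending to one, that coordinate of the next iterate is nonpositive, whether or not it is selected. Hence $\liminf_{n\to\infty}\mathbb E\|\delta_1-\delta^*\|\ge\frac12$, and (5) fails for large $n$.

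### C.3 BOUNDEDNESS ONLY ON THE BOX

**Proposition 1.** *If the bound $|f|\le B$ in Assumption 2 is imposed only on $[l,u]$, then (5) holds with $7a+3b+c$ in place of $a+b+c$.*

*Proof.* Let $\nu$ be the right side of (10). By the AM–GM inequality, $\nu\ge2\sqrt{dLB}\,n^{-1/4}$. For feasible $\delta$, strong convexity at the midpoint of $\delta$ and $\delta^*$ gives $\frac\alpha8\|\delta-\delta^*\|^2\le2B$. Thus $\|\delta-\delta^*\|\le4\sqrt{B/\alpha}$.

If $\sqrt n\le dL/\alpha$, then $\nu\ge2\sqrt{\alpha B}$. Since $1-\rho\le\alpha/L$, we get $\|\delta_T-\delta^*\|\le2\nu/\alpha\le2a/(1-\rho)$, which suffices.

Now suppose $\sqrt n>dL/\alpha\ge d$. Taylor's theorem gives

$$\|X(\delta,\tau)\|\le|\langle\nabla f(\delta),\tau\rangle|\,\|\tau\|+\tfrac12L\sigma\|\tau\|^3 .$$

Each coordinate of $\nabla f(\delta^*)$ is at most $\gamma$ in absolute value, so $\|\nabla f(\delta)\|\le\sqrt d\,\gamma+4L\sqrt{B/\alpha}$. The Gaussian moments satisfy $\mathbb E[\langle v,\tau\rangle^2\|\tau\|^2]=(d+2)\|v\|^2\le3d\|v\|^2$ and $\mathbb E\|\tau\|^6=d(d+2)(d+4)\le15d^3$. Therefore

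$$\sqrt{\frac{\mathbb E\|X\|^2}{n}}\le\sqrt3\,\gamma+4\sqrt{3LB}\,n^{-1/4}+2\sqrt d\,L\sigma\le2\gamma+6\nu .$$

The first inequality of (10) now gives $\mathbb E\|g_t-\nabla f(\delta_t)\|\le7\nu+2\gamma$. Taking expectations in (11) with this bound and summing the geometric series finishes the proof. $\square$
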